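\documentclass[onecolumn,amsmath,amssymb,aps,pre]{revtex4-2}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{result}{Result}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Stochastic Evolutionary Stability in Finite Populations: Fixation beyond Weak Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic evolutionary stability is defined by the decline of rare mutants in an infinite population. We determine what it means in a large finite one. A fixed mutant competes with a resident in a Wright--Fisher population of size $N$, with a uniformly positive and bounded random fitness matrix whose law does not depend on $N$. The environments are independent, or Markov with a transition density bounded above and below. We classify the fixation probabilities of all tied mutants, whose fitness against the resident equals the resident's own. Apart from exact neutrality, there are three regimes: order $N^{-1/2}$, an explicit family of orders no larger than $N^{-2/3}$, and decay on the scale $\exp(-IN^{1/3})$. We compute $I$, which is finite exactly when some environments favor the mutant. For independent environments, we deduce that a resident with no exactly neutral mutant is stochastically evolutionarily stable if and only if each mutant fixes with probability $O(1/N)$. Otherwise, some mutant fixes with probability at least of order $N^{-2/3}$. Sampling also reverses the usual ranking of completely mixed equilibria. Fixation of every mutant is rarer than any power of $N$ exactly when every mutant is tied and opposed at first order in its frequency, so a strong equilibrium of this kind never has such protection.
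\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Evolutionary stability is meant to identify the strategies that a population will keep. For games with random payoffs, Zheng \textit{et al.}\ \cite{Zheng} and Feng \textit{et al.}\ \cite{Feng} formulated it as stochastic evolutionary stability (SES), and Li \textit{et al.}\ \cite{LiSNE} introduced the associated stochastic Nash equilibrium (SNE). Kroumi \cite{Kroumi} recently determined which SNE are SES. He showed that the best replies to an SNE are tied with it in almost every environment, and that three coefficients $H$, $K$, and $V$ decide their fate. A resisted mutant declines exponentially if it is not tied, and only like $t^{-1}$ or $t^{-1/2+o(1)}$ if it is. All of this concerns an infinite population in independent environments. The effects of random sampling and of environmental correlation are left open in \cite{Kroumi}.

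In a finite population every mutant has some chance of taking over, and stability is judged by comparing its fixation probability with the neutral value $1/N$ \cite{Nowak}. For constant payoffs, the large-$N$ behavior is known in detail \cite{Antal}. For random payoffs, fixation has mainly been studied through diffusion approximations and weak-selection expansions \cite{Karlin,LiLessard,KroumiEtAl}. Diffusion and WKB calculations predict that strong fluctuations turn an exponentially small fixation probability into a power of $N$ \cite{Assaf,Danino,Meyer,Pande}. Related power laws have been proved for branching processes \cite{Afanasyev} and for extinction times of epidemics \cite{Prodhomme}. They come from fluctuations in the growth rate of a rare type. For a tied mutant, this growth rate is zero in almost every environment, so these results do not cover the mutants on which the stability of an SNE depends.

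Here we add binomial sampling to the recursion of \cite{Zheng,Feng,Kroumi}, keep the game fixed, and let $N\to\infty$. We allow Markov environments with a transition density bounded above and below. For a tied mutant, sampling and environmental noise are comparable at frequency $N^{-1/3}$. This scale produces a stretched exponential fixation probability when $H>0$, and a continuous family of exponents when $H=0$. We obtain the exact rate in the first case and the order up to constant factors in the second (Results~\ref{res:Hnonzero} and~\ref{res:Hzero}).

Two conclusions follow. First, in independent environments and in the absence of exactly neutral mutants, SES is equivalent to the bound $O(1/N)$ on each fixation probability (Result~\ref{res:SES}). Second, the speed at which mutants decline is a misleading measure of protection. A completely mixed strong SNE removes rare mutants exponentially fast, yet some of them fix with polynomial probability. An SNE whose mutants all decline like $1/t$ is far better protected, and under rare mutation it prevails over any finite set of competitors (Result~\ref{res:reversal}).

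The proofs use Lyapunov functions in the manner of Lamperti \cite{Lamperti}, the reciprocal coordinate used in \cite{Zheng,Kroumi}, and the perturbed test function method for correlated noise \cite{Kushner}. The main step is to construct test functions that remain accurate from a single mutant up to a positive fraction of the population.

\section{Model and fixation probabilities}\label{sec:model}

The resident $x$ and the mutant $y$ are distinct points of the simplex $\Delta_{n-1}$ of mixed strategies over $n\ge2$ actions. In generation $t$, the environment is $\omega_t$ and the fitness matrix is $A(\omega_t)$. Two assumptions are in force throughout. \textbf{($\mathcal A1$)} The sequence $(\omega_t)$ is a stationary Markov chain with law $\nu$, and its transition kernel has a density $k$ with respect to $\nu$ such that $k_0\le k\le1/k_0$ for some $k_0>0$. \textbf{($\mathcal A2$)} The entries of $A$ lie in an interval $[m,M]\subset(0,\infty)$. Neither the chain nor the matrices depend on $N$. Assumption ($\mathcal A1$) covers independent environments with any law ($k=1$) and all finite chains with positive transition probabilities. Expectations of functions of the environment are taken under $\nu$.

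At mutant frequency $q$, the fitnesses and the frequency after selection are
\begin{equation}\label{eq:psi}
\pi_y=y^{\T}A\bigl((1-q)x+qy\bigr),\qquad
\pi_x=x^{\T}A\bigl((1-q)x+qy\bigr),\qquad
\psi(q,\omega)=\frac{q\pi_y}{q\pi_y+(1-q)\pi_x}.
\end{equation}
Let $X_t$ be the number of mutants and $q_t=X_t/N$. Given the past and $\omega_t$,
\begin{equation}\label{eq:WF}
X_{t+1}\sim\operatorname{Bin}\bigl(N,\psi(q_t,\omega_t)\bigr).
\end{equation}
The fixation probability $\rho_N(y,x)$ is the probability that $X_t$ reaches $N$ from $X_0=1$. We write $a_N\asymp b_N$ if $a_N/b_N$ stays between two positive constants, and $a_N\sim b_N$ if this ratio tends to one. Constants may depend on $x$ and $y$.

We recall the infinite-population notions of \cite{Zheng,Feng,LiSNE,Kroumi}. Put
\[
r(y,x):=\frac{y^{\T}Ax}{x^{\T}Ax},\qquad Q(y,x):=\E[\log r(y,x)].
\]
The resident is an SNE if $Q(y,x)\le0$ for all $y$, and a \emph{strong} SNE if the inequality is strict for $y\ne x$. A mutant is \emph{tied} if $r(y,x)=1$ a.s., and an SNE is \emph{fully weak} if all mutants are tied. The resident is SES if, for each mutant, the recursion $q_{t+1}=\psi(q_t,\omega_t)$ stays in any given small neighborhood of zero and converges to zero, with probability tending to one as $q_0\to0$.

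For a bounded function $\varphi$ of the environment, define
\begin{equation}\label{eq:Lambda}
\Lambda_\varphi(p):=\lim_{t\to\infty}\frac1t\log\E\exp\Bigl(p\sum_{j<t}\varphi(\omega_j)\Bigr).
\end{equation}
In independent environments this is $\log\E[e^{p\varphi}]$. Suppose that $\varphi=\log r(y,x)$ takes both signs, each with positive probability. We then let $\theta(y,x)$ be the unique nonzero root of $\Lambda_\varphi$ if $Q(y,x)\ne0$, and set $\theta(y,x)=0$ otherwise. Its sign is opposite to that of $Q(y,x)$. We also use the notation
\begin{equation}\label{eq:Sigma}
\Sigma_N(\theta):=
\begin{cases}
1,&\theta>0,\\
\log N,&\theta=0,\\
N^{-\theta},&\theta<0.
\end{cases}
\end{equation}

The first result treats mutants that are not tied and serves as a point of comparison.

\begin{result}\label{res:untied}
Suppose that $\pi_y-\pi_x$ takes both signs with positive probability at every $q\in[0,1]$. Then
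\begin{equation}\label{eq:untied}
\rho_N(y,x)\asymp\frac{N^{-\theta(y,x)}}{\Sigma_N(\theta(y,x))+\Sigma_N(\theta(x,y))}.
\end{equation}
\end{result}

Power laws of this type were predicted in \cite{Assaf,Danino,Meyer,Pande}, and analogous roots occur in \cite{Afanasyev,Prodhomme}. We give a proof in Appendix~\ref{app:untied}, because the later results need its boundary estimates up to constant factors.

In independent environments, a completely mixed SNE satisfies $\E[r(y,x)]=1$ for every $y$. This is the Kuhn--Tucker condition familiar from log-optimal portfolios \cite{BellCover}. Hence $\theta(y,x)=1$ for every mutant that is not tied. If Result~\ref{res:untied} applies and $Q(x,y)<0$, such a mutant fixes with probability of the neutral order $1/N$, however negative its invasion exponent may be.

\section{Fixation laws for tied mutants}\label{sec:tied}

Let $y$ be tied. Following \cite{Kroumi}, set
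\[
\alpha:=\frac{y^{\T}Ay}{x^{\T}Ax},\qquad \beta:=\frac{x^{\T}Ay}{x^{\T}Ax},\qquad \xi:=\beta-\alpha,
\]
\begin{equation}\label{eq:HKV}
H:=\E[\xi],\qquad K:=\tfrac12\E[\alpha^2-\beta^2],\qquad V:=\E[\xi^2].
\end{equation}
We add the arguments $(y,x)$ when several mutants are involved. Substitution in \eqref{eq:psi} gives
\begin{equation}\label{eq:tiedpsi}
\psi-q=-\frac{q^2(1-q)\xi}{1+q(\beta-1)-q^2\xi}=-\xi q^2+\xi\beta q^3+O(q^4).
\end{equation}
If $V=0$, then $\psi=q$ and $\rho_N=1/N$. We call such a mutant \emph{exactly neutral}. Otherwise, the mean square change in frequency near zero is approximately $q/N+Vq^4$. Sampling dominates it below $q\asymp N^{-1/3}$, and selection dominates above.

\begin{result}\label{res:Hnonzero}
Let $y$ be tied.
\begin{enumerate}
\item[(i)] If $H<0$, then $\rho_N(y,x)\asymp N^{-1/2}$.
\item[(ii)] If $H>0$, then
\begin{equation}\label{eq:I}
\lim_{N\to\infty}\frac{\log\rho_N(y,x)}{N^{1/3}}=-I(y,x),\qquad
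I(y,x):=\int_0^\infty\left(\frac{2\max\{-\Lambda_{-\xi}(\gamma),0\}}{\gamma^2}\right)^{1/3}d\gamma.
\end{equation}
The rate $I(y,x)$ is positive. It is finite if and only if $\PP(\alpha>\beta)>0$.
\end{enumerate}
\end{result}

The order in part (i) does not require environmental noise. It reflects the balance between sampling and selection that is linear in frequency. The finite rate in part (ii) requires both kinds of noise. Selection changes $1/q$ by a bounded amount in each generation, so a run of good environments alone would need a time of order $N$ to make a single mutant common. Sampling shortens the run by carrying the mutant to frequency of order $N^{-1/3}$. The remaining passage has a cost of order $N^{1/3}$ in the exponent.

When $H=0$, temporal correlation enters through
\begin{equation}\label{eq:kappa}
\Gamma:=\sum_{t\ge1}\operatorname{Cov}\bigl(\xi(\omega_0),\xi(\omega_t)\bigr),\qquad
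V_\ast:=V+2\Gamma,\qquad \kappa:=\frac{2(K-\Gamma)}{V_\ast}.
\end{equation}
If $H=0$ and $V>0$, then $V_\ast>0$, and $\theta(x,y)$ is defined because $\log(\beta/\alpha)$ takes both signs. In independent environments, $\kappa=2K/V$.

\begin{result}\label{res:Hzero}
Let $y$ be tied, with $H=0$ and $V>0$. Then
\begin{equation}\label{eq:Hzero}
\rho_N(y,x)\asymp\frac{N^{-(2+\kappa)/3}}{\Sigma_N(\kappa/3)+\Sigma_N(\theta(x,y))}.
\end{equation}
In particular, $\rho_N(y,x)=O(N^{-2/3})$. If $\kappa<0$ and $\theta(x,y)>\kappa/3$, then
\begin{equation}\label{eq:beta}
\rho_N(y,x)\sim\frac{3V_\ast^{1/3}}{\mathrm B(1/3,-\kappa/3)}\,N^{-2/3},
\end{equation}
where $\mathrm B$ is Euler's beta function.
\end{result}

Results~\ref{res:Hnonzero}(i) and~\ref{res:Hzero} are proved in Appendix~\ref{app:poly}, and Result~\ref{res:Hnonzero}(ii) in Appendix~\ref{app:stretched}.

\section{Characterization of stability in finite populations}\label{sec:SES}

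For independent environments, Kroumi \cite[Results 1, 2, and 8]{Kroumi} proved that $x$ is SES if and only if it is an SNE and every tied mutant satisfies
\begin{equation}\label{eq:Kroumi}
H>0\qquad\text{or}\qquad [H=0\text{ and }K>0].
\end{equation}
For a single mutant, this test does not bound $N\rho_N$. The threshold suggested by the numerator of \eqref{eq:Hzero} is $K=V/2$, and Section~\ref{ex:critical} gives a mutant with $K>0$ and $N\rho_N\to\infty$. The discrepancy disappears when all mixed mutants are tested.

\begin{result}\label{res:SES}
Suppose that the environments are independent. Every resident $x$ belongs to exactly one of the following classes.
\begin{enumerate}
\item[(i)] It is not an SNE. Set $a=0$.
\item[(ii)] It is an SNE, and some tied mutant has $H<0$. Set $a=1/2$.
\item[(iii)] It is an SNE, no tied mutant has $H<0$, and some tied mutant has $H=0$ and $K<V/2$. Set $a=2/3$.
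\item[(iv)] It is an SNE, and every tied mutant has either $H>0$, or $H=0$ and $K\ge V/2$. Set $a=1$.
\end{enumerate}
In each class, $\rho_N(y,x)=O(N^{-a})$ for every $y\ne x$. In classes (i)--(iii), some mutant satisfies $\rho_N(y,x)\asymp N^{-a}$. Consequently, $x$ is SES if and only if it has no exactly neutral mutant and
\begin{equation}\label{eq:finiteSES}
\sup_N N\rho_N(y,x)<\infty\qquad\text{for every }y\ne x.
\end{equation}
\end{result}

This holds for any number of actions and includes residents on the boundary of the simplex. The sign assumption of Result~\ref{res:untied} is not needed. The next result identifies the completely mixed residents that do much better than \eqref{eq:finiteSES}, and it again allows Markov environments.

To describe recurrent mutation within a finite set $Y$ of phenotypes, we use the substitution chain that jumps from $y$ to $y'$ at rate $\rho_N(y',y)$. This is the standard description of rare, uniform mutation \cite{Fudenberg}. Let $\Pi_N$ be its stationary distribution.

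\begin{result}\label{res:reversal}
The following conclusions hold under ($\mathcal A1$)--($\mathcal A2$).
\begin{enumerate}
\item[(i)] Let $x$ be completely mixed. Then $\rho_N(y,x)$ decays faster than every power of $N$ for every $y\ne x$ if and only if $x$ is a fully weak SNE with $H(y,x)>0$ for every $y\ne x$.
\item[(ii)] Let $Y$ be a finite set containing $x$ and at least one mutant. If every $y\in Y\setminus\{x\}$ is tied and has $H(y,x)>0$, then
\[
\lim_{N\to\infty}N^{-1/3}\log\bigl(1-\Pi_N(x)\bigr)=-\min_{y\in Y\setminus\{x\}}I(y,x)<0.
\]
\end{enumerate}
\end{result}

Part (ii) applies even if the other members of $Y$ are strong SNE. Both results of this section are proved in Appendix~\ref{app:SES}.

\section{Examples}\label{sec:examples}

Each example has two actions, the resident $x=(1/2,1/2)^{\T}$, and two equally likely matrices $A_\pm$. The environments are independent unless stated otherwise.

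\subsection{A weak equilibrium that displaces a strong one}

Let
\[
A_+=\frac14\begin{pmatrix}2&6\\1&7\end{pmatrix},\qquad
A_-=\frac14\begin{pmatrix}5&3\\7&1\end{pmatrix},\qquad y=(1,0)^{\T}.
\]
The strategy $y$ is a strong SNE, since $\E[a_{21}/a_{11}]=19/20<1$. The strategy $x$ is fully weak, with $\xi\in\{-1/8,1/4\}$ and $H=1/16$. In an infinite population, each resists the other. On the paths where it disappears, a rare $x$ declines exponentially, whereas a rare $y$ declines like $16/t$ \cite{Kroumi}. Nevertheless, the substitution chain on $\{x,y\}$ spends only a fraction $\exp[-(I+o(1))N^{1/3}]$ of its time at $y$, where
\[
I=\int_0^{\gamma_\ast}\left(-\frac2{\gamma^2}\log\frac{e^{\gamma/8}+e^{-\gamma/4}}2\right)^{1/3}d\gamma,
\qquad \gamma_\ast=8\log\frac{1+\sqrt5}2.
\]

\subsection{Fixation of neutral order at a strong equilibrium}

Let
\[
A_+=\frac14\begin{pmatrix}7&5\\1&3\end{pmatrix},\qquad
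A_-=\frac14\begin{pmatrix}3&1\\5&7\end{pmatrix},\qquad y=(1,0)^{\T}.
\]
Here $x$ is a strong SNE, $\pi_x=1$, and $\pi_y=1\pm1/2+q/4$. We have $\theta(y,x)=1$ and $Q(x,y)=-\frac12\log(21/16)<0$, so Result~\ref{res:untied} gives $\rho_N\asymp1/N$.

Now let the environment repeat its previous value with probability $\lambda\in(1/2,1)$. The invasion exponents are unchanged. Multiplying the columns of the transition matrix by $3/2$ and $1/2$ gives a matrix whose characteristic polynomial equals $(1-2\lambda)/4<0$ at one. Its leading eigenvalue therefore exceeds one, so $0<\theta(y,x)<1$ and $N\rho_N\to\infty$. Thus independence cannot be dropped from Result~\ref{res:SES}.

\subsection{A resisted mutant that fixes more often than a neutral one}\label{ex:critical}

Consider the game of \cite[Sec.~V\,C]{Kroumi},
\[
A_+=\frac18\begin{pmatrix}13&3\\5&11\end{pmatrix},\qquad
A_-=\frac18\begin{pmatrix}3&13\\11&5\end{pmatrix},\qquad y_s=(1/2+s,1/2-s)^{\T}.
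\]
Every mutant is tied, with $\beta=1\pm s/4$ and $\alpha=1\pm(s/4+2s^2)$. Hence $H=0$, $V=4s^4$, and $\kappa=1+1/(4s)$. For $-1/4<s<0$, both $\kappa$ and $Q(x,y_s)$ are negative, so \eqref{eq:beta} applies. At $s=-1/12$, for instance, $\rho_N\sim\frac{3\sqrt3}{2\pi}(72N)^{-2/3}$.

At $s=-1/4$, both $\kappa$ and $\theta(x,y_s)$ vanish, and $\rho_N\asymp N^{-2/3}/\log N$. Slightly below this value, $K>0$ and the mutant is resisted in an infinite population. The exponent in \eqref{eq:Hzero} is still close to $2/3$, so $N\rho_N\to\infty$.

\section{Discussion}

In independent environments, stochastic evolutionary stability has an exact counterpart in finite populations. Apart from exactly neutral mutants, it says that no mutant fixes with a probability of larger order than $1/N$. Its failure is visible in the exponent, since the most successful mutants then fix with probability of order $1$, $N^{-1/2}$, or $N^{-2/3}$.

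The correspondence does not extend to the ranking of stable equilibria. At a completely mixed strong SNE, mutants decline because their relative fitness fluctuates. The same fluctuations can carry a nearby mutant to fixation in a run of $O(\log N)$ generations. A tie removes these fluctuations while the mutant is rare. The mutant then declines slowly, but it can no longer profit from a short run of luck.

Several questions remain. Our estimates are not uniform in the mutant, and they do not decide whether $N\rho_N$ lies above or below one when it is of order one. For mutants that are neither tied nor covered by Result~\ref{res:untied}, we prove only the bounds needed in Section~\ref{sec:SES}. Finally, recurrent mutation is treated only through the substitution chain on a finite set.

\appendix

\section{Preliminary estimates}\label{app:prelim}

The pair $(q_t,\omega_{t-1})$ is a Markov chain. We write one step as $(q,\omega)\to(q',\omega')$, put $i=Nq$ and $X'=Nq'$, and define
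\[
\LL F(q,\omega):=\E[F(q',\omega')\mid q,\omega]-F(q,\omega).
\]
All estimates hold for large $N$, uniformly in the initial environment, which we omit from the notation. Positive constants $c$ and $C$ may change from line to line. They may depend on fixed auxiliary parameters such as $\eps$, but not on $N$ or the state. With $R:=M/m$, we have $q/R\le\psi\le Rq$, and likewise for $1-\psi$ and $1-q$. Let
\[
\tau_0:=\inf\{t:q_t=0\},\qquad \tau_\eps:=\inf\{t:q_t\ge\eps\},\qquad u_\eps(q):=\PP_q(\tau_\eps<\tau_0).
\]
Clearly $\rho_N\le u_\eps(1/N)$. For fixed $N$, the absorption time has finite mean and our test functions are bounded, so optional stopping applies.

\subsection{The environment}

Let $\mathcal P$ be the transition operator of $(\omega_t)$, and let $\varphi$ be bounded. Since $k\ge k_0$, the series $\hat\varphi:=\sum_{j\ge1}\mathcal P^j(\varphi-\E\varphi)$ converges uniformly, and
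\begin{equation}\label{eq:Poisson}
\mathcal P(\varphi+\hat\varphi)-\hat\varphi=\E\varphi.
\end{equation}
Note that $\Gamma=\E[\xi\hat\xi]$. If $H=0$, then $V_\ast$ is the mean conditional variance of $(\xi+\hat\xi)(\omega_1)$ given $\omega_0$, so $V_\ast\ge k_0\operatorname{Var}(\xi+\hat\xi)$. This can vanish only if $\xi+\hat\xi$ is constant, and then \eqref{eq:Poisson} gives $\xi=0$.

We use the following standard Perron--Frobenius facts for kernels satisfying ($\mathcal A1$); see \cite{Iscoe}. The limit \eqref{eq:Lambda} exists and is analytic and convex in $p$, with $\Lambda_\varphi(0)=0$ and $\Lambda_\varphi'(0)=\E\varphi$. There are functions $\chi_p$, bounded above and away from zero and continuous in $p$ for the supremum norm, such that
\begin{equation}\label{eq:PF}
\mathcal P(e^{p\varphi}\chi_p)=e^{\Lambda_\varphi(p)}\chi_p.
\end{equation}
Moreover, $\Lambda_\varphi''(0)$ is the asymptotic variance of $\varphi$. The preceding argument shows that it is positive for nonconstant $\varphi$, so $\Lambda_\varphi$ is then strictly convex. Since $\Lambda_\varphi(p)\ge\log(k_0\E e^{p\varphi})$, we have $\Lambda_\varphi(p)\to\infty$ as $p\to\pm\infty$ if $\PP(\pm\varphi>0)>0$. In independent environments, $\hat\varphi=0$ and $\chi_p=1$.

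\subsection{Sampling}

\begin{lemma}\label{lem:bin}
Let $X$ be binomial with mean $\mu\ge1/R$, let $b\ge1$, and let $W$ be the larger of $(b+X)/(b+\mu)$ and its reciprocal. For fixed $j,p\ge0$,
\[
\E\bigl[|X-\mu|^jW^p\bigr]\le C\mu^{j/2},
\]
where $C$ does not depend on $b$.
\end{lemma}

\begin{proof}
Bernstein's inequality gives $\E|X-\mu|^j\le C\mu^{j/2}$ for every $j$. We have $W\le2+X/\mu$ unless $X<\mu/2$. The latter event has probability at most $e^{-\mu/8}$, and $W\le1+\mu$ on it. All moments of $W$ are therefore bounded, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}[Favorable runs]\label{lem:run}
Let $J\subset[0,1]$ be an interval and $\eta>0$. Suppose that $\pi_y\ge(1+\eta)\pi_x$ throughout $J$ on a set of environments of positive measure. From any state in $J\cap(0,1)$, the chain fixes or passes to the right of $J$ within $C\log N$ generations, with probability at least $N^{-C}$. If $J$ is a compact subset of $(0,1)$, both bounds can be replaced by positive constants.
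\end{lemma}

\begin{proof}
In a favorable environment, $\psi>q\ge1/N$. A $\operatorname{Bin}(N,\psi)$ variable with $\psi>1/N$ is at least its mean with probability greater than $1/4$ \cite{Greenberg}. Each step from $J$ therefore multiplies the odds $q/(1-q)$ by at least $1+\eta$ with probability at least $c$. Before absorption, the odds lie in $[1/N,N]$. On a compact subset of $(0,1)$, they lie between positive constants.
\end{proof}

Suppose that $y$ is tied and $\PP(\xi<0)>0$. Applying the lemma on $[\eps,1/2]$ and $[1/2,1]$ gives
\begin{equation}\label{eq:finish}
\PP_q(\text{fixation within $C\log N$ generations})\ge cN^{-C_1}\qquad(q\ge\eps),
\end{equation}
where the exponent $C_1>0$ does not depend on $\eps$.

\subsection{From boundary estimates to fixation}

We say that the boundary $0$ has \emph{weights} $(a_N,d_N)$ if, for every sufficiently small $\eps$, there is $\delta\in(0,\eps)$ such that
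\begin{equation}\label{eq:weights}
u_\eps(1/N)\asymp a_N,\qquad
1-u_\eps(q)\le Cd_N\ \text{ for }q\ge\frac{\eps}{2R},\qquad
1-u_\eps(q)\ge cd_N\ \text{ for }q\le\delta.
\end{equation}
Weights at the boundary $1$ are defined by exchanging $x$ and $y$.

\begin{lemma}\label{lem:glue}
Suppose that $\pi_y-\pi_x$ takes both signs at every $q\in(0,1)$. Let the boundaries $0$ and $1$ have weights $(a_N,d_N)$ and $(a_N',d_N')$, with $d_N,d_N'\ge N^{-C}$. Then
\[
\rho_N\asymp\frac{a_Nd_N'}{d_N+d_N'}.
\]
If $d_N=o(d_N')$, then $\rho_N\sim u_\eps(1/N)$ for small fixed $\eps$.
\end{lemma}

\begin{proof}
Fix a small $\eps\le1/(10R)$ and put $\mathcal B=[\eps,1-\eps]$. If $q<\eps$, then $\psi\le1/10$, so successive binomial probabilities beyond $N/4$ have ratio at most $1/3$. Hence $\PP(q'>1-\eps)\le e^{-cN}\PP(q'\ge\eps)$. Summing over time shows that an exit from $[0,\eps)$ skips $\mathcal B$ with conditional probability at most $e^{-cN}$. The same holds on the other side. In addition, a step from $\mathcal B$ lands within $\eps/(2R)$ of a boundary with probability at most $e^{-cN}$. By \eqref{eq:weights}, a visit to $\mathcal B$ is therefore followed by loss of the mutant, with no further visit, with probability at most $Cd_N$.

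The map $\psi$ is Lipschitz in $q$, uniformly in $\omega$. By compactness, there is $\eta>0$ such that $\nu\{\psi(q,\cdot)\le q-\eta\}\ge\eta$ for all $q\in[\delta,1-\eps]$. By ($\mathcal A1$) and Chebyshev's inequality, each step from this interval lowers $q$ by at least $\eta/2$ with probability at least $c$. Put $j=\lceil2/\eta\rceil$. By \eqref{eq:weights}, a visit to $\mathcal B$ is followed by loss, with at most $j$ further visits, with probability at least $cd_N$.

Start in $\mathcal B$, and let $T$ be the total number of visits to $\mathcal B$. Summing the two bounds over visits gives
\[
\frac{c\,d_N}{j+1}\,\E T\le\PP(\text{loss})\le Cd_N\,\E T.
\]
By symmetry, $\PP(\text{fixation})\asymp d_N'\E T$. The two probabilities add to one, so they are of order $d_N/(d_N+d_N')$ and $d_N'/(d_N+d_N')$, uniformly on $\mathcal B$. Both claims follow from the Markov property at $\tau_\eps$, because skipping $\mathcal B$ contributes at most $e^{-cN}u_\eps(1/N)$.
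\end{proof}

\section{A boundary without a tie (Result~\ref{res:untied})}\label{app:untied}

\begin{lemma}\label{lem:untied}
Write $r=r(y,x)$. If $\log r$ takes both signs and $\theta=\theta(y,x)$, then the boundary $0$ has weights
\[
a_N=\frac{N^{-\theta}}{\Sigma_N(\theta)},\qquad d_N=\frac1{\Sigma_N(\theta)}.
\]
If $r\le1$ a.s.\ and $y$ is not tied, then $\rho_N=O(N^{-2})$.
\end{lemma}

\begin{proof}
Take $\varphi=\log r$ in \eqref{eq:PF}, write $\Lambda=\Lambda_\varphi$, and put $G_p=(1+i)^p\chi_p(\omega)$. Given $\omega'$, the mean of $X'$ is $ir(\omega')(1+O(q))$. The mean value theorem and Lemma~\ref{lem:bin} with $b=1$ give, for $i\ge1$,
\begin{equation}\label{eq:Gp}
\LL G_p=G_p\bigl[e^{\Lambda(p)}-1+O(i^{-1/2}+q)\bigr],\qquad
\LL\bigl[\log(1+i)+\hat\varphi\bigr]=Q(y,x)+O(i^{-1/2}+q).
\end{equation}

Suppose first that $\theta\ne0$. Fix $0<\eta<\min\{|\theta|,1/2\}$ and define
\[
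D:=\operatorname{sgn}(\theta)\bigl(G_{\theta-\eta}-N^{-\eta}G_{\theta+\eta}\bigr).
\]
Then $|D|\le C(1+i)^\theta$ for $0\le i\le N$. The function $\Lambda$ is negative between its two roots and positive outside them. Thus \eqref{eq:Gp} gives $\LL D\le-c(1+i)^\theta(i^{-\eta}+q^\eta)$ for large $i$ and small $q$. For a small fixed $b>0$, the functions $F^\pm=G_\theta\pm bD$ satisfy $F^\pm\asymp(1+i)^\theta$ on the whole state space. Since $\eta<1/2$, there are $i_0\ge2$ and $\eps_0>0$ such that
\begin{equation}\label{eq:subsuper}
\LL F^+\le0\le\LL F^-\qquad\text{for }i_0\le i\le\eps_0N.
\end{equation}
If $\theta=0$, take instead $F^\pm=\log(1+i)+\hat\varphi\mp(G_{-1/4}+N^{-1/4}G_{1/4})$. Then $F^\pm=\log(1+i)+O(1)$, and \eqref{eq:subsuper} holds because $\Lambda(\pm1/4)>0$.

Fix $\eps\le\eps_0$. Let $v(i)$ be the probability of reaching $[\eps N,N]$ before $[0,i_0)$. Optional stopping yields, for $i<\eps N$,
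\begin{equation}\label{eq:v}
\begin{aligned}
c(1+i)^\theta-C&\le N^\theta v(i)\le C(1+i)^\theta&&\text{if }\theta>0,\\
\log(1+i)-C&\le v(i)\log N\le\log(1+i)+C&&\text{if }\theta=0,\\
c(1+i)^\theta-CN^\theta&\le1-v(i)\le C(1+i)^\theta&&\text{if }\theta<0.
\end{aligned}
\end{equation}
The upper bounds extend trivially to $i\ge\eps N$.

From any $i<i_0$, the mutant is lost in one step with probability at least $c$. Hence $1-u_\eps(i/N)\asymp1-v(i)$, and the expected number of visits to $[1,i_0)$ is bounded. Also, any fixed $i_1$ is reached from one copy in one step with probability at least $c(i_1)>0$. It follows that
\[
c(i_1)\inf_\omega v(i_1)\le u_\eps(1/N)\le C\sup_{1\le i<i_0,\ \omega}\E[v(X')\mid i,\omega].
\]
All moments of $X'$ are bounded on the right. Taking $i_1$ large and $\delta$ small, we obtain \eqref{eq:weights} from \eqref{eq:v}.

Finally, if $r\le1$ a.s.\ and $y$ is not tied, then $\Lambda$ is nonincreasing with $\Lambda'(0)<0$, so $\Lambda(2)<0$. The upper bound above then applies with $F^+=G_2$ and with $2$ in place of $\theta$.
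\end{proof}

\begin{proof}[\textbf{Proof of Result~\ref{res:untied}}]
Apply Lemma~\ref{lem:untied} at both boundaries, and then Lemma~\ref{lem:glue}.
\end{proof}

\section{Proof of Results~\ref{res:Hnonzero}(i) and~\ref{res:Hzero}}\label{app:poly}

In this appendix and the next, $y$ is tied. We define $\Gamma$ and $V_\ast$ by \eqref{eq:kappa} for every value of $H$.

\subsection{Increment estimates}

\begin{lemma}\label{lem:drift}
Fix $C_0>0$. Let $\ell\in[1/N,1]$, and let $g\in C^2[0,2]$ satisfy $|g^{(j)}(q)|\le C_0(\ell+q)^{-j-1}$ for $j=0,1,2$. Define $f$ by $f(0)=0$ and $f'(q)=\exp\int_0^qg$. There is a function $F(q,\omega)$ such that
\begin{equation}\label{eq:sandwich}
|F-f|\le Cq^2f',\qquad f(q/2)\le F(q,\omega)\le f(2q)\qquad(0\le q\le1),
\end{equation}
and, for $1/N\le q\le\eps_0$,
\begin{equation}\label{eq:drift}
\frac{\LL F}{f'}=-Hq^2+\Bigl(\frac V2-K+2\Gamma\Bigr)q^3+\frac g2\Bigl(\frac qN+V_\ast q^4\Bigr)
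+O\!\left(q^4+\frac qN+\frac{(q/N)^{3/2}}{(\ell+q)^2}\right).
\end{equation}
The number $\eps_0>0$ and all constants depend only on $C_0$, the environment, the game, and the pair.
\end{lemma}

\begin{proof}
The assumptions give $|f^{(j+1)}|\le Cf'(\ell+q)^{-j}$ for $j\le3$. Let $W$ be the larger of $(\ell+q')/(\ell+q)$ and its reciprocal. For $s$ between $q$ and $q'$, we have $f'(s)\le W^{C_0}f'(q)$ and $(\ell+s)^{-1}\le W(\ell+q)^{-1}$. Write $\E'$ for expectation given $q$ and $\omega'$. Equation~\eqref{eq:tiedpsi} and Lemma~\ref{lem:bin} with $b=N\ell$ give
\[
\E'\bigl[|q'-q|^jW^p\bigr]\le C\bigl(q^{2j}+(q/N)^{j/2}\bigr),\qquad
\E'(q'-q)^2=\xi^2q^4+\frac qN+O\Bigl(q^5+\frac{q^2}N\Bigr).
\]
Let $\mathcal E$ denote any error of the size stated in \eqref{eq:drift}. Taylor's formula with a third-order remainder yields
\begin{equation}\label{eq:Tf}
\frac{\E'f(q')-f(q)}{f'(q)}=-\xi q^2+\xi\beta q^3+\frac g2\Bigl(\frac qN+\xi^2q^4\Bigr)+\mathcal E,
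\end{equation}
where $\xi$ and $\beta$ are evaluated at $\omega'$. Since $\E[\xi\beta]=V/2-K$, this proves the lemma for independent environments, with $F=f$.

In general, let $J$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,\eps_0]$ and zero beyond $2\eps_0$. Put
\[
f_1=Jq^2f',\quad f_2=Jq^3f',\quad f_3=\tfrac12Jq^4f'',\qquad
\zeta_2=\xi\beta+2\xi\hat\xi,\quad \zeta_3=\xi^2+2\xi\hat\xi,
\]
and define $F=f-f_1\hat\xi+f_2\hat\zeta_2+f_3\hat\zeta_3$. Then $|F-f|\le CJq^2f'$, with $C$ independent of $\eps_0$. Both $f(q)-f(q/2)$ and $f(2q)-f(q)$ are at least $2^{-C_0-1}qf'(q)$. Choosing $\eps_0$ small gives \eqref{eq:sandwich}.

On $[0,1]$, we have $|f_j''|\le Cf'$ for $j=1,2,3$. On $[0,\eps_0]$, we have $f_1'=(2q+gq^2)f'$ and $|f_2'|+|f_3'|\le Cq^2f'$. Taylor's formula with a second-order remainder gives
\[
\E'f_1(q')=f_1(q)-\xi(2q^3+gq^4)f'+\mathcal Ef',\qquad
\E'f_j(q')=f_j(q)+\mathcal Ef'\quad(j=2,3).
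\]
Write $\langle\varphi\rangle=\varphi(\omega')+\hat\varphi(\omega')-\hat\varphi(\omega)$. Combining these expansions with \eqref{eq:Tf}, we obtain
\[
\frac{\E'F(q',\omega')-F(q,\omega)}{f'(q)}
=-q^2\langle\xi\rangle+q^3\langle\zeta_2\rangle+\frac g2\Bigl(\frac qN+q^4\langle\zeta_3\rangle\Bigr)+\mathcal E.
\]
By \eqref{eq:Poisson}, averaging over $\omega'$ replaces $\langle\varphi\rangle$ with $\E\varphi$. Since $\E\zeta_2=V/2-K+2\Gamma$ and $\E\zeta_3=V_\ast$, this proves \eqref{eq:drift}.
\end{proof}

Optional stopping and \eqref{eq:sandwich} give, for $q<\eps$,
\begin{equation}\label{eq:compare}
u_\eps(q)\le\frac{f(2q)}{f(\eps/2)}\ \text{ if }\LL F\le0\text{ on }(0,\eps),\qquad
u_\eps(q)\ge\frac{f(q/2)}{f(2)}\ \text{ if }\LL F\ge0\text{ on }(0,\eps).
\end{equation}
Either numerator may be replaced by $F(q,\omega)$.

\begin{lemma}\label{lem:exp}
There is $b_0\ge2$ with the following property. If $0<a\le1/b_0$ and $\lambda=b_0a$, then both $e^{\lambda X_t}$ and $e^{-\lambda X_t}$, stopped at $\tau_a$, are submartingales.
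\end{lemma}

\begin{proof}
We have $\E'e^{\pm\lambda X'}=[1+\psi(e^{\pm\lambda}-1)]^N$. For $\lambda\le1$ and $q\le1/2$, strong convexity gives
\[
1+q(e^{\pm\lambda}-1)\ge e^{\pm\lambda q}+c\lambda^2q.
\]
Replacing $q$ by $\psi$ on the left changes it by at most $C\lambda q^2$. For $q<a$, this is at most $c\lambda^2q$ if $b_0$ is large.
\end{proof}

\subsection{Proof of Result~\ref{res:Hzero}}

The coefficient of $q^3$ in \eqref{eq:drift} is now $(1-\kappa)V_\ast/2$. Take $\ell=N^{-1/3}$ and
\[
g^\pm(q)=\frac{(\kappa-1)V_\ast q^2}{1/N+V_\ast q^3}\mp(\ell+q)^{-1/2}.
\]
Since $1/N+V_\ast q^3\asymp(\ell+q)^3$, Lemma~\ref{lem:drift} applies with $C_0$ independent of $N$. The first term of $g^\pm$ cancels the cubic drift. For this value of $\ell$,
\begin{equation}\label{eq:third}
\frac{(q/N)^{3/2}}{(\ell+q)^2}\le\frac qN\,N^{-1/2}\ell^{-3/2}=\frac qN.
\end{equation}
The corresponding functions $f_\pm$ and $F^\pm$ therefore satisfy
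\[
\frac{\LL F^\pm}{f_\pm'}=\Bigl(\frac qN+V_\ast q^4\Bigr)\Bigl[\mp\tfrac12(\ell+q)^{-1/2}+O(1)\Bigr].
\]
Thus $\LL F^+\le0\le\LL F^-$ on $(0,\eps)$ for small $\eps$. Integration gives
\begin{equation}\label{eq:fprime}
f_\pm'(q)=(1+NV_\ast q^3)^{(\kappa-1)/3}e^{\mp2(\sqrt{\ell+q}-\sqrt\ell)}\asymp(1+q/\ell)^{\kappa-1}.
\end{equation}
Hence $F^\pm(1/N,\omega)\sim1/N$. For fixed $0<s<s'\le2$, we also have
\[
f_\pm(s)\asymp\ell^{1-\kappa}\Sigma_N(\kappa/3),\qquad f_\pm(s')-f_\pm(s)\asymp\ell^{1-\kappa}.
\]
By \eqref{eq:compare}, with $\delta=\eps/8$, the boundary $0$ has weights
\[
a_N=\frac{N^{-(2+\kappa)/3}}{\Sigma_N(\kappa/3)},\qquad d_N=\frac1{\Sigma_N(\kappa/3)}.
\]
For $q>0$, the difference $\pi_y-\pi_x$ has the sign of $-\xi$, which takes both signs. Lemma~\ref{lem:untied} at the boundary $1$ gives $d_N'=1/\Sigma_N(\theta(x,y))$, and Lemma~\ref{lem:glue} proves \eqref{eq:Hzero}.

If $\kappa<0$, dominated convergence in \eqref{eq:fprime} gives, for every fixed $s\in(0,2]$,
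\[
f_\pm(s)\sim(NV_\ast)^{-1/3}\int_0^\infty(1+t^3)^{(\kappa-1)/3}dt=\frac{\mathrm B(1/3,-\kappa/3)}{3(NV_\ast)^{1/3}}.
\]
By \eqref{eq:compare} with numerators $F^\pm(1/N,\omega)$, the probability $u_\eps(1/N)$ is asymptotic to the right side of \eqref{eq:beta}. If also $\theta(x,y)>\kappa/3$, then $d_N=o(d_N')$, and Lemma~\ref{lem:glue} completes the proof. \qed

\subsection{Proof of Result~\ref{res:Hnonzero}(i)}

\textbf{\emph{Upper bound.}} Apply Lemma~\ref{lem:exp} with $a=N^{-1/2}$. Optional stopping for the supermartingale $1-e^{-\lambda X_t}$ gives $\rho_N\le b_0N^{-1/2}/(1-e^{-b_0})$.

\textbf{\emph{Lower bound.}} Let $p=C_1+2$, with $C_1$ as in \eqref{eq:finish}, and put $b=|H|/(2p)$. Apply Lemma~\ref{lem:drift} with
\[
\ell=N^{-1/2},\qquad g(q)=\frac\ell{(\ell+q)^2}-\frac{2pbq}{\ell^2+bq^2}.
\]
It gives
\[
\frac{\LL F}{f'}\ge\frac{|H|}2q^2+\frac{q\ell}{2N(\ell+q)^2}
-C\left(q^3+\frac qN+\sqrt q\,\frac{q\ell}{N(\ell+q)^2}\right).
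\]
The first and third errors are negligible for small $q$. The error $q/N$ is $O(\ell)$ times the first positive term if $q\ge\ell$, and $O(\ell)$ times the second if $q\le\ell$. Thus $\LL F\ge0$ on $(0,\eps)$ for small $\eps$. Since $f'\asymp(1+q/\ell)^{-2p}$, Eq.~\eqref{eq:compare} yields
\[
u_\eps(1/N)\ge cN^{-1/2},\qquad 1-u_\eps(q)\le CN^{1/2-p}\quad\text{for }q\ge\eps/(2R).
\]
By \eqref{eq:finish}, the expected number of visits to $[\eps,1)$ is at most $CN^{C_1}\log N$. Each visit is followed by loss before the next one with probability at most $CN^{1/2-p}+e^{-cN}$. The probability of loss from $[\eps,1)$ therefore tends to zero uniformly, and $\rho_N\ge cN^{-1/2}$. \qed

\section{Proof of Result~\ref{res:Hnonzero}(ii)}\label{app:stretched}

Assume that $H>0$, and write $\Lambda=\Lambda_{-\xi}$, with eigenfunctions $\chi_\gamma$. We first bound the time spent near zero and rewrite the rate. We then construct exponential test functions.

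\subsection{Exit time and rate function}

Apply Lemma~\ref{lem:drift} with $\ell=N^{-1/3}$ and $g=-(\ell+q)^{-1/2}$. Here $f'\asymp1$. By \eqref{eq:drift} and \eqref{eq:third}, we have $\LL F/f'\le-q/N\le-N^{-2}$ on $(0,\eps)$ for small $\eps$. Since $0\le F\le C$, optional stopping and \eqref{eq:compare} give
\begin{equation}\label{eq:time}
\E_q[\tau_0\wedge\tau_\eps]\le CN^2,\qquad u_\eps(q)\le Cq.
\end{equation}

Since $\Lambda'(0)=-H<0$, the set where $\Lambda<0$ is an interval $(0,\gamma_\ast)$, with $\gamma_\ast\le\infty$. On it, $-\Lambda(\gamma)/\gamma$ is nonincreasing by convexity. Thus $(-2\Lambda(\gamma)/\gamma^2)^{1/3}$ decreases continuously and strictly from $\infty$ to $0$. Let $\gamma_0(z)$ be its inverse, with $\gamma_0(0)=\gamma_\ast$. Then
\begin{equation}\label{eq:root}
I=\int_0^\infty\gamma_0(z)\,dz,\qquad
\Lambda(\gamma)+\tfrac12\gamma^2z^3\ \text{ has the sign of }\gamma-\gamma_0(z)\quad(\gamma>0,\ z\ge0).
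\end{equation}
Near zero, the integrand in \eqref{eq:I} is asymptotic to $(2H/\gamma)^{1/3}$, which is integrable. If $\PP(\xi<0)>0$, then $\gamma_\ast<\infty$ and $I<\infty$. Otherwise $\Lambda$ is nonincreasing, the integrand is at least $c\gamma^{-2/3}$ for $\gamma\ge1$, and $I=\infty$.

\subsection{Exponential test functions}

Put $L=N^{1/3}$ and $z=1/(Lq)$. Fix $Z>0$ and a continuous positive function $\gamma(z)$ on $[0,\infty)$ that is constant beyond $Z$. Define
\[
\Phi(z)=\int_0^z\gamma,\qquad F(q,\omega)=e^{-L\Phi(z)}\chi_{\gamma(z)}(\omega),\qquad F(0,\omega)=0.
\]

\begin{lemma}\label{lem:WKB}
Let $\eps\le1/(10R)$. Uniformly over $q<\eps$ with $z\le Z$,
\begin{equation}\label{eq:WKB}
\log\frac{\E[F(q',\omega')\mid q,\omega]}{F(q,\omega)}=\Lambda(\gamma(z))+\tfrac12\gamma(z)^2z^3+O(\eps)+o(1)
\end{equation}
as $N\to\infty$, where the constant in $O(\eps)$ does not depend on $\eps$. For $z>Z$, we have $\LL F\le Ce^{-L\Phi(Z)}$.
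\end{lemma}

\begin{proof}
Condition on $\omega'$, and let $z\le Z$. By \eqref{eq:tiedpsi}, $1/\psi-1/q=\xi+O(q)$. Let $S$ be $X'$ standardized to mean zero and variance one. When $q'>0$,
\[
\frac1{q'}-\frac1\psi=-S\,\frac\psi{q'}\sqrt{\frac{1-\psi}{N\psi^3}},\qquad
\frac{1-\psi}{N\psi^3}=z^3(1+O(q))=z^3+O(1/L).
\]
To obtain uniform estimates, consider an arbitrary sequence of states and environments indexed by $N$. Pass to a subsequence on which $z$ and $1/\psi-1/q$ converge. Since $N\psi(1-\psi)\ge cN^{2/3}$, the variable $S$ converges in law to a standard normal variable, and $q'/\psi\to1$ in probability. In particular, $1/q'-1/q$ is tight, so $z'-z\to0$ in probability. By continuity of $\gamma$ and of $\chi_\gamma$,
\begin{equation}\label{eq:ratio}
\frac{F(q',\omega')}{F(q,\omega')}=\exp\Bigl[-\gamma(z)\Bigl(\frac1\psi-\frac1q-z^{3/2}S\Bigr)+o_{\PP}(1)\Bigr].
\end{equation}

Let $\bar\gamma=\max\gamma$. Convexity gives $1/\psi-1/q'\le(q'-\psi)/\psi^2$, so the ratio in \eqref{eq:ratio} is at most $C\exp[\bar\gamma(q'-\psi)^+/\psi^2]$. We use the binomial bound $\E'e^{t(X'-N\psi)}\le e^{N\psi t^2}$, valid for $0\le t\le1$, with $t=2\bar\gamma/(N\psi^2)\to0$. It gives
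\begin{equation}\label{eq:UI}
\E'\exp\bigl[2\bar\gamma(q'-\psi)^+/\psi^2\bigr]\le1+\exp\bigl[4\bar\gamma^2/(N\psi^3)\bigr]\le C.
\end{equation}
The ratio is therefore uniformly integrable. Its conditional mean is
\[
\exp\bigl[-\gamma(z)\xi(\omega')+\tfrac12\gamma(z)^2z^3+O(\eps)+o(1)\bigr],
\]
uniformly in $\omega'$. Multiplying by $\chi_{\gamma(z)}(\omega')$, averaging over $\omega'$, and using \eqref{eq:PF} proves \eqref{eq:WKB}.

For $z>Z$, put $a=1/(LZ)$. Then $\psi\le\psi_1:=a+Ca^2$, and
\[
F(q',\omega')\le Ce^{-L\Phi(Z)}e^{\bar\gamma(1/a-1/q')^+}\le Ce^{-L\Phi(Z)}e^{\bar\gamma(q'-\psi_1)^+/\psi_1^2}.
\]
The last expression increases with $q'$. By stochastic monotonicity of the binomial law, we may replace $\psi$ by $\psi_1$ in its expectation. The bound \eqref{eq:UI} for $\psi_1$ proves the second claim.
\end{proof}

\subsection{Matching bounds}

\textbf{\emph{Upper bound.}} Fix $Z>0$ and $\eta\in(0,1)$, and take $\gamma=\min\{(1-\eta)\gamma_0,1/\eta\}$ on $[0,Z]$. By \eqref{eq:root} and compactness, the main term of \eqref{eq:WKB} is bounded above by a negative constant. For small $\eps$, we therefore have $\LL F\le Ce^{-L\Phi(Z)}$ throughout $(0,\eps)$. Moreover, $F\ge c$ for $q\ge\eps$, and $F(1/N,\omega)\le Ce^{-L\Phi(Z)}$. Optional stopping and \eqref{eq:time} give
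\[
\rho_N\le u_\eps(1/N)\le CN^2e^{-L\Phi(Z)}.
\]
Hence $\limsup L^{-1}\log\rho_N\le-\Phi(Z)$. As $\eta\downarrow0$ and $Z\uparrow\infty$, the number $\Phi(Z)$ increases to $I$. This proves the upper bound, and it settles the case $I=\infty$.

\textbf{\emph{Lower bound.}} Suppose that $\PP(\xi<0)>0$, so that $\gamma_0$ is bounded. Fix $z_0,\eta>0$ and put $a=1/(Lz_0)$. We follow the mutant through three stages.

First, let $\tau=\tau_0\wedge\tau_a$ and $\lambda=b_0a$. Lemma~\ref{lem:exp} and the Cauchy--Schwarz inequality give
\[
\lambda\le\E\bigl[e^{\lambda X_\tau};\tau_a<\tau_0\bigr]\le\bigl(u_a(1/N)\,\E e^{2\lambda X_\tau}\bigr)^{1/2}.
\]
Before $\tau$, we have $\psi\le Ra$, so $\E'e^{2\lambda X'}\le\exp(C_2Na^2)$, with $C_2$ independent of $z_0$. By \eqref{eq:time},
\[
\E e^{2\lambda X_\tau}\le\sum_{t\ge0}\E\bigl[e^{2\lambda X_{t+1}};t<\tau\bigr]\le CN^2e^{C_2L/z_0^2}.
\]
Thus $u_a(1/N)\ge cN^{-3}e^{-C_2L/z_0^2}$.

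Second, take $Z=2z_0$ and $\gamma=\gamma_0+\eta$ on $[0,Z]$. By \eqref{eq:root} and \eqref{eq:WKB}, for small $\eps$ the process $F$ is a submartingale until $q\ge\eps$ or $z>Z$. For $a\le q<\eps$, optional stopping gives
\[
ce^{-L\Phi(z_0)}\le F(q,\omega)\le Cu_\eps(q)+Ce^{-L\Phi(2z_0)}.
\]
The last term is negligible compared with the first. Since $\Phi(z_0)\le I+\eta z_0$, we obtain $u_\eps(q)\ge ce^{-L(I+\eta z_0)}$ for all $q\ge a$.

Third, fixation from $q\ge\eps$ has probability at least $cN^{-C_1}$ by \eqref{eq:finish}. The strong Markov property now gives
\[
\liminf_{N\to\infty}L^{-1}\log\rho_N\ge-I-\eta z_0-C_2/z_0^2.
\]
Letting $\eta\downarrow0$ and then $z_0\uparrow\infty$ completes the proof. \qed

\section{Proof of Results~\ref{res:SES} and~\ref{res:reversal}}\label{app:SES}

For a mutant $y$, write $h=y-x$ and $y_s=x+sh$.

\subsection{Proof of Result~\ref{res:SES}}

The function $s\mapsto Q(y_s,x)$ is concave, with derivative $\E[r(y,x)]-1$ at zero. Thus $x$ is an SNE if and only if $\E[r(y,x)]\le1$ for all $y$.

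\textbf{\emph{Upper bounds.}} There is nothing to prove in class (i). Let $x$ be an SNE and $y$ a mutant that is not tied. Either $r(y,x)\le1$ a.s., or $\log r(y,x)$ takes both signs and $\theta(y,x)\ge1$. In both cases, Lemma~\ref{lem:untied} gives $\rho_N=O(1/N)$. For tied mutants, the bounds follow from exact neutrality and Results~\ref{res:Hnonzero} and~\ref{res:Hzero}. In class (iv), we use the fact that $K\ge V/2$ means $\kappa\ge1$ when $V>0$.

\textbf{\emph{Class (i).}} Choose $y$ with $\E[r(y,x)]>1$. Uniformly in $q\in[0,1]$,
\[
\E[\pi_x/\pi_{y_s}]=1-s\bigl(\E[r(y,x)]-1\bigr)+O(s^2).
\]
Fix a small $s>0$ such that this is at most $1-c$, and put $f(i)=(N-i)/(1+i)$. The identity $\binom Njf(j)=\binom N{j+1}$ gives
\[
\E[f(X')\mid i]\le\E\Bigl[\frac{1-\psi}\psi\Bigr]\le(1-c)\Bigl(1+\frac1i\Bigr)f(i).
\]
Thus $f(X_t)$ is a supermartingale while $X_t\ge i_0$, for some fixed $i_0$. From $i_1=2i_0+1$, the probability of ever falling below $i_0$ is at most $f(i_1)/f(i_0)\le1/2$. Since $i_1$ is reached from one copy with probability at least $c$, we have $\rho_N(y_s,x)\asymp1$.

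\textbf{\emph{Classes (ii) and (iii).}} In class (ii), the order is attained by Result~\ref{res:Hnonzero}(i). In class (iii), let $y$ be tied, with $H=0$ and $K<V/2$. As in \cite{Kroumi}, put
\[
B_h=\frac{x^{\T}Ah}{x^{\T}Ax},\qquad C_h=\frac{h^{\T}Ah}{x^{\T}Ax}.
\]
Each $y_s$ with $0<s\le1$ is tied, with $\beta=1+sB_h$ and $\xi=-s^2C_h$. We have $\E[C_h]=0$, so $H(y_s,x)=0$ and
\[
V(y_s,x)=s^4\E[C_h^2],\qquad K(y_s,x)=s^3\E[B_hC_h]+\tfrac12V(y_s,x).
\]
Taking $s=1$ shows that $\E[B_hC_h]<0$. Hence $V(y_s,x)>0$, and $K(y_s,x)<0$ for small $s$. For such $s$, we also have
\[
Q(x,y_s)=-\E\log\Bigl(1+\frac{s^2C_h}{1+sB_h}\Bigr)=s^3\E[B_hC_h]+O(s^4)<0.
\]
Thus $\kappa<0<\theta(x,y_s)$, and \eqref{eq:beta} gives $\rho_N(y_s,x)\asymp N^{-2/3}$.

\textbf{\emph{Conclusion.}} Condition~\eqref{eq:finiteSES} holds exactly in class (iv). A resident in this class with no exactly neutral mutant satisfies \eqref{eq:Kroumi}, because $H=0$ implies $K\ge V/2>0$. Conversely, an SES is an SNE and satisfies \eqref{eq:Kroumi}. This excludes classes (i) and (ii) and exactly neutral mutants. It also excludes class (iii), where we found a tied mutant with $H=0$ and $K<0$. \qed

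\subsection{Proof of Result~\ref{res:reversal}}

\textbf{For part (i)}, sufficiency is Result~\ref{res:Hnonzero}(ii). For necessity, suppose first that some mutant is not tied. Since $x$ is completely mixed, both $h$ and $-h$ are feasible directions, so we may assume that $\PP(h^{\T}Ax>0)>0$. For a small fixed $s>0$, we then have $\pi_{y_s}\ge(1+c)\pi_x$ throughout $[0,1]$ on a set of positive measure. Lemma~\ref{lem:run} gives $\rho_N(y_s,x)\ge N^{-C}$. If instead a tied mutant has $H\le0$, the same lower bound follows from Result~\ref{res:Hnonzero}(i), Result~\ref{res:Hzero}, or exact neutrality.

\textbf{For part (ii)}, fix $y\in Y\setminus\{x\}$, and let $q$ be the frequency of $y$. By \eqref{eq:time}, there is $\delta>0$ such that $y$ is lost from $q\le\delta$ with probability at least $1/2$. Since $\PP(\xi>0)>0$, Lemma~\ref{lem:run} applies on $\delta\le q\le1$ with the two phenotypes exchanged. Consequently,
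\[
N^{-C}\le\rho_N(x,y)\le1.
\]
The balance equation at $x$ is
\[
\Pi_N(x)\sum_{y\ne x}\rho_N(y,x)=\sum_{y\ne x}\Pi_N(y)\rho_N(x,y).
\]
It follows that
\[
\sum_{y\ne x}\rho_N(y,x)\le\frac{1-\Pi_N(x)}{\Pi_N(x)}\le N^C\sum_{y\ne x}\rho_N(y,x).
\]
Result~\ref{res:Hnonzero}(ii) shows that $\Pi_N(x)\to1$ and gives the stated limit. \qed

\end{document}
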